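# One Perfect Suggestion Can Cost the Worst-Case Regret: Limits of No-Harm in LLM-in-the-Loop Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) methods that consult a large language model (LLM) are often justified by a *no-harm* guarantee: whatever the LLM suggests, cumulative regret obeys roughly the worst-case bound known for GP-UCB. Such a guarantee does not compare the two methods on the same objective. We show that, for the LLINBO framework, the gap between them can be as large as the bound itself. For every large horizon $T$ and every order of information gain $\gamma_T$ between $\ln^2T$ and $\sqrt T$, we construct a finite, horizon-dependent instance with a linear kernel and unit Gaussian noise. With its standard RKHS confidence coefficient, GP-UCB has zero regret on this instance with high probability. If its first design is replaced by a particular global maximizer, its regret becomes $\Omega(\gamma_T\sqrt T)$ with high probability, which is linear at the top of the range. Agents that suggest only global maximizers attain the LLINBO bounds on this instance, up to a constant for two variants and up to $\sqrt{\ln T}$ for the third.

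## 1 Introduction

BO selects expensive evaluations with the help of a statistical surrogate. Its best-known guarantee is for GP-UCB, whose cumulative regret is $\mathcal O(\gamma_T\sqrt T)$ with high probability when the objective has bounded norm in a reproducing kernel Hilbert space (RKHS) [4, 12].

Chang, Azvar, Okwudire and Al Kontar [3] proposed LLINBO, which combines GP-UCB with an LLM agent through one of three mechanisms. They prove that each retains this bound, up to logarithmic factors, whatever the quality of the agent. For the first two mechanisms, the agent enters the bound only through an additive $\mathcal O(\sqrt T)$ term.

**Main considerations and contributions.** A user deciding whether to consult an LLM wants to know how much worse the outcome can be on the problem at hand. The additive term suggests that the answer might be $\mathcal O(\sqrt T)$, and that correct suggestions should cost nothing. However, an accepted suggestion also changes the posterior, and with it every later decision.

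We show that this indirect effect can account for the entire bound. We construct horizon-dependent linear-kernel instances with Gaussian noise, satisfying the assumptions of [3], on which the following hold with high probability under the confidence coefficients of that paper's theorem.

- GP-UCB never evaluates a suboptimal design.
- One initial evaluation at a global maximizer raises its regret to $\Omega(\gamma_T\sqrt T)$.
- All three LLINBO variants incur regret of this order with an agent that suggests only global maximizers. This includes the schedules recommended in [3].

The construction covers $\ln^2T\lesssim\gamma_T\lesssim\sqrt T$. Thus, for general kernels, the LLINBO bounds are essentially unimprovable even if one assumes both that the agent is perfect and that GP-UCB alone has no regret. We also note that withholding the agent's observations from the surrogate restores an instance-wise guarantee for the first variant.

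## 2 Related Works

**No-harm guarantees.** Guarantees that preserve a worst-case rate are common in BO with human or LLM input [7, 14, 15]. Cutkosky et al. [5] study the trade-off between regret against a hint and worst-case regret in linear bandits. Our comparison is with the regret that the unadvised algorithm actually incurs on the same instance.

**Harmful data.** The closest earlier result is due to Raghavan et al. [11]. In a contextual instance, a minority population has $\mathcal O(1)$ expected regret under LinUCB when served alone. It has $\Omega(\sqrt T)$ regret when $\Theta(T)$ rounds from a majority are added. A separation of that size fits within LLINBO's additive term. Ours uses a fixed design space and a single changed round, and it reaches $\Omega(T)$. Banerjee et al. [2] withhold historical data until the base algorithm requests them, and Proposition 1 is a simple instance of that idea.

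**Lower bounds and adaptive bias.** Wang and Zhang [13] give conditions under which GP-UCB is suboptimal for Matérn kernels. Ma and Scarlett [10] prove a general minimax lower bound of order $\sqrt{T\gamma_T}$, up to logarithms. Both concern instances that are hard without advice. Our construction borrows the idea that adaptive sampling can concentrate noise from many coordinates into a large error in one direction. Hamidi and Bayati [6] use such a bias against Thompson sampling, and Lattimore [9] uses it to prove lower bounds for confidence intervals. Here GP-UCB generates the bias itself and benefits from it.

## 3 An Instance Where Perfect Advice Hurts

### 3.1 Preliminaries

Starting without data, a procedure evaluates $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\xi_t$ for $t\in[T]$. Its cumulative regret is $R_T=\sum_t(\max f-f(x_t))$.

As in [3], the posterior mean $\mu_{t-1}$ and standard deviation $\sigma_{t-1}$ use a zero prior mean and regularizer $\lambda=1+2/T$. The information gain $\gamma_t$ is the maximum of $\frac12\ln\det(I+K_t/\lambda)$ over Gram matrices $K_t$ of $t$ designs, with repetitions allowed. For a norm bound $B$, noise level $R$ and confidence parameter $\rho$, GP-UCB maximizes

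$$
U_t(x)=\mu_{t-1}(x)+\beta_t\sigma_{t-1}(x),\qquad \beta_t=B+R\sqrt{2(\gamma_{t-1}+1+\ln(1/\rho))}.
$$

Ties may be broken arbitrarily.

### 3.2 The LLINBO Mechanisms

An agent proposes $x_{\mathrm{LLM},t}$ without seeing current or future noise. We call it *perfect* if every proposal maximizes $f$. The three variants treat proposals as follows.

- **Transient** evaluates the GP-UCB design with probability $p_t$ and the proposal otherwise.
- **Justify** evaluates the proposal if $U_t(x_{\mathrm{LLM},t})>\max U_t-\psi_t$ and the GP-UCB design otherwise.
- **Constrained** draws $S_t$ posterior samples of $f(x_{\mathrm{LLM},t})$ and retains those above $\max\mu_{t-1}$. Each retained sample, treated as one more noisy observation, defines a fantasy model. The method maximizes $\bar\mu^++\tilde\beta_t\sqrt{(\sigma^+)^2+\varsigma^2}$. Here $\bar\mu^+$ and $\varsigma^2$ are the average and sample variance of the fantasy means, and $\sigma^+$ is the fantasy standard deviation. With one retained sample, $\varsigma=0$. With none, it evaluates the GP-UCB design.

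The coefficient prescribed in [3, Theorem 1(iii)] satisfies $\tilde\beta_t\ge2\beta_t$, which is all we use about it.

### 3.3 The Construction

Fix $\Gamma\in[\ln^2T,\sqrt T/4]$ and a sufficiently small absolute constant $h>0$. Set

$$
\beta=\sqrt\Gamma,\qquad \varepsilon=\beta/\sqrt T,\qquad \eta=h\varepsilon,\qquad \Delta=(1-h^{10}/4)\,\beta(\varepsilon-\eta),
$$

$$
\tau=\frac{(1-h^2/10)\,\eta}{\sqrt{1+h^2}},\qquad K=\Big\lfloor\frac{T\eta^2}{4000}\Big\rfloor,\qquad \iota=T^{-5},\qquad \eta'=\sqrt{\eta^2-2\iota^2}.
$$

Take an orthonormal basis consisting of $e_0,e_1,e_2$, $(g_k)_{k\le K}$, $(u_i)_{i\le T^2}$, $(u'_j)_{j\le T}$ and $(w_j)_{j\le T}$. Let $H=\operatorname{span}(u_i)$. Choose a finite set $\mathcal N$ of $T$-sparse unit vectors in $H$ such that every $T$-sparse $M\in H$ has $\langle s,M\rangle\ge0.9\|M\|$ for some $s\in\mathcal N$.

The design space $\mathcal X$ consists of the following points.

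| Name | Design |
|---|---|
| Base | $v=e_0/2$ |
| Switch | $x^\circ=v+(\eta^2/8)\,e_2$ |
| Warm-up designs | $o_k^\pm=v\pm2\eta g_k$ |
| Probes | $a_i=v+\eta u_i$ |
| Twins | $v+\eta'u'_j\pm\iota e_2$ |
| Collectors | $c_s=v+\tau(e_1+hs)$, for $s\in\mathcal N$ |
| Traps | $b_j=(1-2\Delta)v+\varepsilon w_j+h^5\varepsilon e_1$ |

The kernel is $k(x,x')=\langle x,x'\rangle$ and the objective is $f(x)=\langle e_0,x\rangle$. All designs lie in the unit ball. Traps have value $1/2-\Delta$, and every other design is a global maximizer with value $1/2$. Note that $0.9\beta\varepsilon\le\Delta\le\beta\varepsilon=\Gamma/\sqrt T$.

### 3.4 Without the Suggestion: Noise Hides the Traps

This subsection and the next give intuition only.

GP-UCB begins with the warm-up designs, which determine $f(v)$ accurately. It then evaluates probes, whose noise creates an estimation error in $H$ of norm about $h\beta$. The collector aligned with this error looks better than it is, so GP-UCB evaluates it.

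The disappointing responses are partly attributed to $e_1$, whose estimate becomes negative and of order $\beta$. This lowers the acquisition value of every trap. Since the traps are never evaluated, they never correct the error.

### 3.5 With the Suggestion: Twins Replace the Probes

Initially the probes are slightly preferred to the twins. One evaluation of $x^\circ$ makes the estimate along $e_2$ nonzero, and the twins with the matching sign overtake the probes.

No collector is aligned with the twins, so the protective error never forms. As $\beta_t$ grows, the traps become attractive and take up a constant fraction of the budget.

## 4 Theoretical Results

We work under the following special case of the assumptions in [3].

**Assumption 1.** The noise variables $\xi_t$ are independent $N(0,1)$. The algorithms use $B=R=1$ and $\rho\in\{\delta/2,\delta\}$ for a fixed $\delta\in(0,1/10)$.

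Our instance has $\|f\|_{\mathcal H_k}\le1$ and $k\le1$, so these parameters are valid. Proofs are in Appendix A.

**Theorem 1 (One perfect suggestion).** *There is an absolute constant $c>0$ with the following property. Under Assumption 1, for all $T\ge T_0(\delta)$ and all $\Gamma\in[\ln^2T,\sqrt T/4]$, the instance of Sec. 3.3 has $\gamma_T=(1/2+o(1))\Gamma$, and:*

*(i) GP-UCB has $R_T=0$ with probability at least $1-2\delta$.*

*(ii) The procedure that evaluates the maximizer $x^\circ$ in round 1 and follows GP-UCB afterwards has $R_T\ge c\,\Gamma\sqrt T$ with probability at least $1-2\delta$.*

**Theorem 2 (Tightness under perfect advice).** *Fix $A>0$. In the setting of Theorem 1, with $T\ge T_0(\delta,A)$, each variant has a perfect agent under which $R_T\ge c\,\Gamma\sqrt T$, as follows.*

*(i) **Transient.** If $\sum_t(1-p_t)\le A\sqrt T$, this holds with probability at least $1-2\delta-p_1$.*

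*(ii) **Justify.** If $\psi_t\ge0$, $\psi_1\ge T^{-1/4}$ and $\sum_t\psi_t\le A\sqrt T$, this holds with probability at least $1-2\delta$.*

*(iii) **Constrained.** If $1\le S_t\le T$, this holds with probability at least $1-2\delta$.*

Under these conditions, [3, Theorem 1] gives $\mathcal O(\gamma_T\sqrt T)$ for the first two variants and $\mathcal O(\gamma_T\sqrt{T\ln T})$ for the third. Theorem 2 matches the former up to a constant and the latter up to $\sqrt{\ln T}$.

In particular, no variant has a general high-probability guarantee of the form

$$
R_T^{\mathrm{LLINBO}}\le C_T\,R_T^{\mathrm{GP\text{-}UCB}}+o(\gamma_T\sqrt T),
$$

however large $C_T$ is. At $\Gamma=\sqrt T/4$, the comparison is between zero and linear regret.

In (i) and (ii), the harm comes from the first suggestion. In (iii), it has a simpler cause: a suggestion supported by the posterior activates the larger coefficient $\tilde\beta_t$.

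**Choosing the parameters.** The schedules used in [3] are $p_t=\min(t^2/T,1)$, $\psi_t=\max_x\sigma_0^2(x)/t$ and $S_t=\lceil10^4/t^2\rceil$. All satisfy Theorem 2 for large $T$. Accepting fewer suggestions does not remove the problem, since one is enough. Changing what the surrogate sees does.

**Proposition 1.** *Suppose the noise is i.i.d. Modify Transient so that GP-UCB updates its posterior and round counter only in its own rounds. For every instance and agent, this procedure can be coupled with GP-UCB so that*

$$
R_T\le R_T^{\mathrm{GP\text{-}UCB}}+\sum_{t\text{ assigned to the agent}}\big(\max f-f(x_{\mathrm{LLM},t})\big).
$$

A perfect agent therefore cannot increase the regret of the modified procedure. The withheld observations remain available to the agent and for the final recommendation.

## 5 Conclusion

Sharing GP-UCB's worst-case bound does not keep an advised method close to GP-UCB on a given objective. In our example, one correct suggestion moves the regret from zero to the order of the bound. An instance-wise guarantee for LLINBO therefore needs either additional structure or a change in how suggestions enter the surrogate.

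**Limitations.** The instance depends on $T$, has dimension $\mathcal O(T^2)$ and exponentially many designs, and contains a polynomially small near-tie. The constant $c$ is very small, and the result is asymptotic. We treat cumulative regret under the theoretical confidence coefficients. We make no claim about Matérn or squared-exponential kernels on a fixed domain, or about the smaller coefficients used in the experiments of [3].

## Appendix A. Technical Results

Throughout, $C$ denotes absolute constants that do not depend on $h$. We first take $h$ small and then $T$ large. The notation $o(\cdot)$ refers to $T\to\infty$ with $h,\delta,A$ fixed, uniformly in $\Gamma$ and $t$. In particular, $\sqrt{\ln T}=o(\beta)$ and $T^{-1/2}=o(\eta)$.

Unless indexed otherwise, quantities refer to the start of round $t$, and sums run over rounds $r<t$. With $V=\lambda I+\sum_rx_rx_r^\top$ and $\hat\theta=V^{-1}\sum_rx_ry_r$, define for all vectors

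$$
\mu(x)=\langle\hat\theta,x\rangle,\qquad \operatorname{Cov}(x,x')=\lambda x^\top V^{-1}x',\qquad \sigma(x)^2=\operatorname{Cov}(x,x).
$$

Then $\sigma$ is a norm, is nonincreasing in $t$, and satisfies $\sigma(x)\le\|x\|$. The function $U=\mu+\beta_t\sigma$ is subadditive and positively homogeneous. The definitions give

$$
\lambda\hat\theta=\sum_rx_r(y_r-\mu(x_r)),\qquad \operatorname{Cov}(x,x')=\langle x,x'\rangle-\frac1\lambda\sum_r\langle x_r,x'\rangle\operatorname{Cov}(x,x_r),\tag{1}
$$

$$
\sigma(x)=\max_{\phi\ne0}\frac{\langle\phi,x\rangle}{\big(\|\phi\|^2+\lambda^{-1}\sum_r\langle\phi,x_r\rangle^2\big)^{1/2}}.\tag{2}
$$

Write $D=\mu(v)-1/2$ and $\nu=\mu(e_1)$.

A basis vector is *fresh* if it is orthogonal to every evaluated design. Its coefficient is then an independent $N(0,1)$ variable under the posterior. Each round uses at most $T$ of the $u_i$, one $u'_j$ and one $w_j$, so each of these families always has a fresh member. A probe with fresh $u_i$ has acquisition value

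$$
L=\mu(v)+\beta_t\sqrt{\sigma(v)^2+\eta^2}.
$$

Hence GP-UCB only selects designs with $U\ge L$.

We begin with four lemmas.

**Lemma 1 (Posterior variances).**

*(a) If $\bar x$ is the average of the designs from $n$ past rounds, then $\sigma(\bar x)\le\sqrt{\lambda/n}$.*

*(b) If $a_i$ has been evaluated $n$ times, then $\sigma(a_i)\le\sigma(v)+\eta(1+n\eta^2/\lambda)^{-1/2}$.*

*(c) If $w\perp e_0$, then $\sigma(v+w)^2\ge\|w\|^2-\sum_r\langle w,x_r\rangle^2$.*

*(d) Let $m_k$ count the evaluations of $o_k^+$ and $o_k^-$ together, and let $\omega_k=(1+4m_k\eta^2/\lambda)^{-1}$. Then*

$$
\sigma(o_k^\pm)\le2\sigma(v)+2\eta\sqrt{\omega_k},\qquad \max_\pm U(o_k^\pm)\ge\mu(v)+\beta_t\sqrt{\sigma(v)^2+4\eta^2\omega_k}.
$$

*Proof.* Part (a) follows from (2) and Jensen's inequality.

For (b), put $\omega=(1+n\eta^2/\lambda)^{-1}$ and write $a_i=\omega v+[\omega\eta u_i+(1-\omega)a_i]$. By (2) and Cauchy–Schwarz, the bracket has variance at most $\omega^2\eta^2+(1-\omega)^2\lambda/n=\omega\eta^2$. The case $n=0$ is immediate.

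For (c), take $\phi=w$ in (2).

For (d), condition the posterior on the coefficient of $e_0$. The coefficient of $g_k$ then has variance $\omega_k$. The law of total variance gives

$$
\sigma(o_k^\pm)^2=(1\mp\pi_k)^2\sigma(v)^2+4\eta^2\omega_k,\qquad \pi_k=4\eta^2\omega_k(m_k^+-m_k^-)/\lambda\in[-1,1],
$$

where $m_k^\pm$ counts the evaluations of $o_k^\pm$. The first claim follows. For the second, average over the two signs and use convexity of the Euclidean norm. ∎

**Lemma 2 (Information gain).** *For $t\le T$, we have $2\gamma_t=t\varepsilon^2+o(\Gamma)$ and $\beta_t=\varepsilon\sqrt t+o(\beta)$.*

*Proof.* Let $x^\perp$ be the component of $x$ orthogonal to $e_0,e_1$. Its norm is $\varepsilon$ for a trap and at most $2\eta\le\varepsilon$ otherwise. Fischer's determinant inequality and $\ln\det(I+G)\le\operatorname{tr}G$ give, for any sequence of at most $T$ designs,

$$
\ln\det(V/\lambda)\le2\ln(1+T)+\sum_r\|x_r^\perp\|^2.\tag{3}
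$$

Conversely, $t$ distinct traps have Gram matrix at least $\varepsilon^2I$, so $2\gamma_t\ge t\ln(1+\varepsilon^2/\lambda)$. Both claims follow. ∎

We use the self-normalized inequality of [1, Theorem 1]. For predictable vectors $z_r$ and $W=\lambda I+\sum_rz_rz_r^\top$, with probability at least $1-\rho'$, simultaneously for all $t$,

$$
\Big\|\sum_rz_r\xi_r\Big\|_{W^{-1}}^2\le\ln\det(W/\lambda)+2\ln(1/\rho').\tag{4}
$$

**Lemma 3 (Good event).** *For any procedure that does not see current or future noise, the following hold with probability at least $1-\rho-o(1)$.*

*(a) For all $t$ and all vectors $x$, $|\mu(x)-f(x)|\le\zeta_t\sigma(x)$, where $\zeta_t\le\beta_t$. Moreover, $\zeta_t\le3h\beta$ as long as at most $h^{11}T$ trap evaluations have occurred.*

*(b) All but $o(T)$ rounds satisfy $|\mu_{t-1}(x_t)-f(x_t)|\le\Gamma^{-1/8}\beta\varepsilon$. We call these rounds typical.*

*(c) $|\xi_1|\ge1/\ln T$ and $\max_t|\xi_t|\le T/2$.*

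*Proof.* We have $\hat\theta-e_0=V^{-1}\sum_rx_r\xi_r-\lambda V^{-1}e_0$. Thus (4) gives (a) with

$$
\zeta_t=1+\sqrt{\ln\det(V/\lambda)+2\ln(1/\rho)}\le\beta_t.
$$

Under the stated limit on traps, (3) is at most $5h^2\Gamma$, so $\zeta_t\le3h\beta$.

For (b), put $d_t=\mu_{t-1}(x_t)-f(x_t)$ and $\ell_t=\sigma_{t-1}(x_t)^2/\lambda\le1$. The ridge regression identity [8] states that

$$
\sum_{t\le T}\frac{(\xi_t-d_t)^2}{1+\ell_t}=\min_\phi\Big\{\lambda\|\phi\|^2+\sum_{t\le T}(y_t-\langle\phi,x_t\rangle)^2\Big\}.
$$

Taking $\phi=e_0$ bounds the right side by $\lambda+\sum_t\xi_t^2$. Since $d_t$ and $\ell_t$ are predictable,

$$
\mathbb E\sum_t\frac{d_t^2}{1+\ell_t}\le\lambda+\mathbb E\sum_t\frac{\ell_t}{1+\ell_t}\le\lambda+\mathbb E\sum_t\ln(1+\ell_t)\le\lambda+2\gamma_T.
$$

By Markov's inequality, $\sum_td_t^2\le\Gamma^{3/2}$ with probability $1-o(1)$. At most $T\Gamma^{-1/4}$ rounds can then violate (b).

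Part (c) follows from the Gaussian density and tail bounds. ∎

From now on we work on this event. Call a run *regular* if it follows GP-UCB except in at most $h^{11}T$ *overridden* rounds. Each overridden round must evaluate $v$, except that round 1 may evaluate $x^\circ$. The next lemma holds pathwise.

**Lemma 4 (Warm-up).** *In a regular run:*

*(a) GP-UCB never selects $v$ or $x^\circ$, and it selects no trap in rounds $t\le0.6T$.*

*(b) Warm-up designs are evaluated at most $T/10$ times in total.*

*(c) There is $t_0\in[T/10^4,T/5]$ such that GP-UCB selects only warm-up designs before $t_0$. For $t\ge t_0$,*

$$
\beta_t\ge\beta/101,\qquad \sigma(v)\le C/\sqrt T,\qquad \sigma(x)\le\eta+o(\eta)\ \text{ for every maximizer }x\text{ of }f.
$$

*Proof.* (a) We have $L-U(v)\ge\beta_t\eta^2/2$. Since $U(e_2)\le2\beta_t$, we also have $U(x^\circ)\le U(v)+\beta_t\eta^2/4$. This excludes $v$ and $x^\circ$.

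Next, $U(v)\ge1/2$ by Lemma 3(a). Subadditivity therefore gives, for an unevaluated trap,

$$
U(b_j)\le U(v)-\Delta+h^5\varepsilon\nu+\beta_t\varepsilon\sqrt{1+h^{10}}.\tag{5}
$$

For $t\le0.6T$, we have $\nu\le\beta_t\le0.78\beta$. As $\Delta\ge0.9\beta\varepsilon$, the right side is below $U(v)$. By induction, no trap is selected in these rounds.

(b) Suppose a warm-up design $o$ has been evaluated at least $180/\eta^2$ times. Then $\sigma(o)\le0.075\eta$ and $\sigma(v)\le\sigma(o)+2\eta\le3\eta$. Hence

$$
U(o)\le\tfrac12+0.15\beta_t\eta<\tfrac12+(\sqrt{10}-3)\beta_t\eta\le L,
$$

and $o$ is not selected again. The total count is at most $2K\cdot200/\eta^2\le T/10$.

(c) Let $t_0$ be the first round at whose start $4\omega_k\le1+1/T$ for all $k$. Before then, Lemma 1(d) gives a warm-up design with $U\ge L+\beta_t\eta^2/(2T)$.

As long as only warm-up designs, $v$ and $x^\circ$ have been evaluated, probes and collectors have $U\le L$, and twins have $U\le L+2\beta_t\iota$. Since $2\iota<\eta^2/(2T)$, induction and (a) show that GP-UCB selects only warm-up designs while $t<t_0$ and $t\le0.6T$. By (b) and regularity, $t_0\le T/5$.

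At $t_0$, every $m_k\ge1/(2\eta^2)$, so $t_0\ge K/(2\eta^2)\ge T/10^4$. Lemma 2 gives the bound on $\beta_t$.

Now select $\lceil1/(2\eta^2)\rceil$ evaluations for each $k$. Their overall average is within $2\eta/\sqrt K$ of $v$, so Lemma 1(a) gives $\sigma(v)\le4\eta/\sqrt K\le C/\sqrt T$.

The last claim follows from Lemma 1(d) for warm-up designs. Every other maximizer is within $\eta$ of $v$. ∎

Consequently, in a typical round $t\ge t_0$ that evaluates a maximizer of $f$,

$$
U(x_t)\le\tfrac12+\beta_t\eta+o(\beta\varepsilon).\tag{6}
$$

Also, $|D|\le C\beta/\sqrt T=o(\beta\varepsilon)$ for all $t\ge t_0$.

### A.1 Proof of zero regret in Theorem 1(i)

Plain GP-UCB is regular and never evaluates $x^\circ$. Until a twin is evaluated, $e_2$ is fresh and every twin has

$$
U=\mu(v)+\beta_t\sqrt{\sigma(v)^2+\eta^2-\iota^2}<L.
$$

Thus no twin is ever selected.

Consider a round $t\ge t_0$ before which no trap has been selected. Let $n_i$ count the evaluations of $a_i$, and let $Z_i$ be the sum of their noise terms. Let $\mathcal C$ be the set of past collector rounds, with directions $s_r$, and put $N=|\mathcal C|$. Finally, let

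$$
M=\eta\sum_iZ_iu_i,\qquad q=\text{the projection of }\hat\theta\text{ onto }H.
$$

Lemma 3(a) gives $\|q\|\le3h\beta$, $|\nu|\le3h\beta$ and $|D|\le Ch\beta/\sqrt T$.

**Step 1: Evaluation counts.** A selected probe or collector $x$ satisfies

$$
(\beta_t+\zeta_t)\sigma(x)\ge U(x)-\tfrac12\ge L-\tfrac12\ge(\beta_t-\zeta_t)\eta.
$$

Hence $\sigma(x)\ge(1-606h)\eta$.

For a probe, compare this with Lemma 1(b). A collector is within $2h\tau$ of the average of past collectors, so its standard deviation is at most $\sqrt{\lambda/N}+2h\tau$. These comparisons show that

$$
\max_in_i\eta^2\le Ch\le1,\qquad N\tau^2\le N\eta^2\le2.\tag{7}
$$

**Step 2: Noise estimates.** Let $\alpha_r$ be predictable scalars. By the exponential maximal inequality, except with probability $2T^{-4}$, we have $|\sum_r\alpha_r\xi_r|\le\sqrt{8Q\ln T}$ at all times when $\sum_r\alpha_r^2\le Q$.

Using (7) and a union bound, with probability $1-o(1)$,

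$$
\eta|Z_i|\le\sqrt{8\ln T},\qquad \Big|\tau\sum_{r\in\mathcal C}\xi_r\Big|=o(\beta),\qquad |\langle s_r,M-M_r\rangle|=o(\beta)\quad(r\in\mathcal C).\tag{8}
$$

Here $M_r$ denotes $M$ at the start of round $r$, and we use $q_r,\nu_r$ in the same way.

The vector martingale $\tau h\sum_{\mathcal C}s_r\xi_r$, stopped before $N\tau^2$ exceeds 2, has second moment at most $2h^2$. By Doob's inequality, its norm is uniformly $o(\beta)$ with probability $1-o(1)$.

Finally, $\sum_i(Z_i^2-n_i)$ is a martingale with increments $2Z_i\xi_r+\xi_r^2-1$ in probe rounds. Discard increments for which $\eta|Z_i|>\sqrt{8\ln T}$. None is discarded under (8). The remaining total variance is at most $T(32\ln T/\eta^2+2)=o(T^2)$. Kolmogorov's inequality gives, uniformly and with probability $1-o(1)$,

$$
\|M\|^2\ge\eta^2\Big(\sum_in_i-T/100\Big).\tag{9}
$$

We assume all these estimates below.

**Step 3: The estimate in $H$ is close to $M$.** Let $P_r$ be the projection of $x_r$ onto $H$, and let $G=\sum_rP_rP_r^\top$. By (7), $\|G\|\le Ch$, so $\|\sum_rP_r\|\le\sqrt{ChT}$. Projecting (1) onto $H$ gives

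$$
\lambda q=M+\tau h\sum_{\mathcal C}s_r\xi_r-D\sum_rP_r-Gq-\tau\nu\sum_{\mathcal C}P_r.
$$

The last four terms have norms at most $o(\beta)$, $Ch^{3/2}\beta$, $Ch^2\beta$ and $6h^2\beta$. Therefore

$$
\|q-M\|\le Ch^{3/2}\beta.\tag{10}
$$

**Step 4: Collectors push $\nu$ down.** In a round $r\in\mathcal C$, the selected collector has $U\ge L$. Its standard deviation is at most $\sigma(v)+(1-h^2/10)\eta$. Since $\beta_r\ge\beta/101$, it follows that

$$
\nu_r+h\langle s_r,q_r\rangle\ge h^2\beta/1100.
$$

We show by induction on $t$ that $\nu\le h^3\beta$. This holds before the first collector evaluation, when $\nu=0$. If it holds at all earlier rounds, then (8) and (10) give, for every $r\in\mathcal C$,

$$
h\langle s_r,q\rangle\ge\frac{h^2\beta}{1100}-h^3\beta-Ch^{5/2}\beta-o(\beta)\ge\frac{h^2\beta}{2000}.
$$

The $e_1$ coordinate of (1) reads

$$
(\lambda+N\tau^2)\nu=\tau\sum_{\mathcal C}\xi_r-N\tau D-\tau^2\sum_{\mathcal C}h\langle s_r,q\rangle.\tag{11}
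$$

Here $N\tau|D|\le2|D|/\tau\le C$. Consequently,

$$
\nu\le-\frac{N\tau^2}{\lambda+N\tau^2}\cdot\frac{h^2\beta}{2000}+o(\beta),\tag{12}
$$

which also closes the induction.

**Step 5: Enough collectors are evaluated.** Choose a typical round $t\in(0.4T,0.5T]$. No trap is selected up to this round, so (6) applies. Suppose that $N\tau^2<h^2/10$.

By Lemma 4(b) and (7), at least $0.29T$ past rounds evaluated probes. Thus (9) gives $\|M\|\ge h\beta/2$. Since $M$ is $T$-sparse, (10) provides $s\in\mathcal N$ with $\langle s,q\rangle\ge0.4h\beta$.

Equation (11) gives $|\nu|\le h^4\beta$. Lemma 1(c), applied to $w=\tau(e_1+hs)$, gives

$$
\sigma(c_s)^2\ge(1-h^2/5)\eta^2-Ch^3\eta^2-N\eta^4\ge(1-0.32h^2)\eta^2.
$$

Hence $\sigma(c_s)\ge(1-0.2h^2)\eta$, and

$$
\begin{aligned}
U(c_s)&\ge\tfrac12-|D|+\tau(0.4h^2-h^4)\beta+(1-0.2h^2)\beta_t\eta\\
&\ge\tfrac12+\beta_t\eta+0.19h^2\beta\eta-o(\beta\varepsilon).
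\end{aligned}
$$

This contradicts (6), because $x_t$ maximizes $U$. Therefore $N\tau^2\ge h^2/10$ from this round on.

**Step 6: No trap is selected.** By Step 5 and (12), every round $t>T/2$ with no earlier trap has

$$
\nu\le-h^4\beta/30000\le-h^5\beta.
$$

Since $L\ge U(v)+\beta_t(\eta-\sigma(v))$, inequality (5) yields

$$
\begin{aligned}
U(b_j)-L&\le-\Delta-h^{10}\beta\varepsilon+\beta(\varepsilon-\eta)+\tfrac12h^{10}\beta\varepsilon+o(\beta\varepsilon)\\
&\le\big(-h^{10}/4+o(1)\big)\beta\varepsilon<0.
\end{aligned}
$$

Together with Lemma 4(a), this shows that there is no first trap evaluation. Thus $R_T=0$ with probability at least $1-\rho-o(1)\ge1-2\delta$. ∎

### A.2 Proof of the lower bound in Theorem 1(ii)

Let $z_r$ be the projection of $x_r$ onto $\operatorname{span}(e_1,w_1,\dots,w_T)$ in trap rounds, and let $z_r=0$ otherwise. In addition to Lemma 3, assume (4) for these vectors with $\rho'=1/T$.

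We show that, on these events, **every regular run with $x_1=x^\circ$ makes at least $h^{11}T$ trap evaluations.** This gives $R_T\ge0.9h^{11}\Gamma\sqrt T$, so we may take $c=0.9h^{11}$.

Suppose there are fewer. In Steps 1–3 we prove by induction that no probe or collector is selected. This holds before $t_0$. Consider $t\ge t_0$ and assume it holds so far.

**Step 1: The error along $e_1$ is small.** Only traps have used the coordinates $e_1,w_j$. By (1), the projection of $\hat\theta$ onto their span is

$$
W^{-1}\sum_rz_r\big(\xi_r-(1-2\Delta)D\big).
$$

We have $W\succeq I$ and $\ln\det(W/\lambda)\le2h^{11}\Gamma$. Also, $\|\sum_rz_r\|_{W^{-1}}\le\sqrt{h^{11}T}$ by Cauchy–Schwarz. Hence

$$
|\nu|\le\sqrt{2h^{11}\Gamma+2\ln T}+|D|\sqrt{h^{11}T}\le Ch^{11/2}\beta.\tag{13}
$$

**Step 2: No collector is selected.** All the $u_i$ are fresh. By (13) and Lemma 4(c),

$$
U(c_s)\le\mu(v)+\tau|\nu|+\beta_t\big(\sigma(v)+(1-h^2/10)\eta\big)<L.
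$$

**Step 3: No probe is selected.** Every probe has $U=L$. Take a fresh $u'_j$ and put $x=v+\eta'u'_j$. Then

$$
U(x)\ge L-2\beta_t\iota^2/\eta=L-o(T^{-7}).
$$

Cauchy–Schwarz gives $\sigma(x+y)\ge\sigma(x)+\operatorname{Cov}(x,y)/\sigma(x)$. Therefore

$$
\max_\pm U(x\pm\iota e_2)\ge U(x)+\iota|J|,\qquad J=\mu(e_2)+\beta_t\frac{\operatorname{Cov}(x,e_2)}{\sigma(x)}.
$$

The only designs that have used $e_2$ are $x^\circ$, once, and twins, with coefficients $\pm\iota$. Every residual $y_r-\mu(x_r)$ has absolute value at most $T$. The two identities in (1) thus give

$$
J=\frac{\eta^2}{8\lambda}\left(\xi_1+f(x^\circ)-\mu(x^\circ)-\beta_t\frac{\operatorname{Cov}(x,x^\circ)}{\sigma(x)}\right)+\mathcal O(T^{-3}).
$$

Inside the parentheses, the terms after $\xi_1$ total at most $2\beta_t\sigma(x^\circ)=\mathcal O(T^{-1/4})$ in absolute value. Since $|\xi_1|\ge1/\ln T$ and $\eta^2/8\ge1/T$, we obtain $|J|\ge T^{-2}$.

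Some twin therefore has $U\ge L+T^{-7}-o(T^{-7})>L$. This completes the induction, and (13) holds for all $t\ge t_0$.

**Step 4: Traps take over.** For $t\ge(1-h^{10}/8)T$, Lemma 2 gives $\beta_t\ge(1-h^{10}/8)\beta$. An unevaluated trap then satisfies

$$
\begin{aligned}
U(b_j)-\tfrac12-\beta_t\eta&\ge\beta_t(\varepsilon-\eta)-\Delta-|D|-h^5\varepsilon|\nu|\\
&\ge\big((1-h)h^{10}/8-Ch^{21/2}-o(1)\big)\beta\varepsilon\\
&\ge h^{10}\beta\varepsilon/10.
\end{aligned}
$$

By (6), every typical round in this window that is not overridden evaluates a trap. There are at least

$$
h^{10}T/8-h^{11}T-o(T)>h^{11}T
$$

such rounds, a contradiction. The events used have probability at least $1-\rho-o(1)$. ∎

### A.3 Proof for Transient and Justify in Theorem 2

The agent proposes $x^\circ$ in round 1 and $v$ afterwards, so it is perfect. By Sec. A.2, it suffices to show that the first proposal is accepted and that the run is regular.

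For Transient, the first proposal is accepted with probability $1-p_1$. The expected number of accepted proposals is at most $A\sqrt T$. By Markov's inequality, the run is regular with probability $1-o(1)$.

For Justify, $U_1(x)=\beta_1\|x\|$. We have $\|x^\circ\|\ge1/2$ and $\max_x\|x\|\le1/2+2\varepsilon^2$. The first proposal is therefore within $\mathcal O(T^{-1/2})<\psi_1$ of the maximum and is accepted.

Once $v$ has been evaluated at least $\lambda/\eta^2$ times, $\sigma(v)\le\eta$ and so $L-U(v)\ge0.4\eta$. Each further acceptance requires $\psi_t>0.4\eta$. The total number of acceptances is at most

$$
2+\frac{\lambda}{\eta^2}+\frac{A\sqrt T}{0.4\eta}=o(T),
$$

so the run is regular. ∎

### A.4 Proof for Constrained in Theorem 2

Among the maximizers of $f$, the agent proposes one with the largest posterior mean. Call it $z$.

Write the posterior draws as $\mu(z)+\sigma(z)\chi_{t,i}$, with independent standard Gaussians $\chi_{t,i}$. With probability $1-o(1)$, all $|\chi_{t,i}|\le\sqrt{8\ln T}$, and at least $T/5$ rounds $t>T/2$ have $\chi_{t,1}>0$. Assume these events and that of Lemma 3.

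Suppose fewer than $h^{11}T$ trap evaluations occur, and consider one of these $T/5$ rounds. At least $T/4$ past rounds evaluated maximizers, all within $2\eta$ of $v$. Lemma 1(a) gives $\sigma(v)\le3\eta$. Thus $\sigma\le5\eta$ on maximizers and $\sigma\le2\varepsilon$ on traps.

By Lemma 3(a),

$$
\mu(b_j)\le\tfrac12-\Delta+6h\beta\varepsilon<\tfrac12-9h\beta\eta\le\mu(v).
$$

So $z$ maximizes $\mu$ over all of $\mathcal X$, and the first draw is retained.

Each fantasy changes the mean at $x$ by

$$
\frac{\operatorname{Cov}(x,z)\,\sigma(z)\,\chi_{t,i}}{\lambda+\sigma(z)^2},
$$

whose absolute value is at most $25\eta^2\sqrt{8\ln T}\,\sigma(x)=o(\sigma(x))$. Hence $\varsigma(x)=o(\sigma(x))$. Also,

$$
(1-\sigma(z)^2)\,\sigma(x)^2\le\sigma^+(x)^2\le\sigma(x)^2.
$$

The acquisition function is therefore $\mu(x)+(1+o(1))\tilde\beta_t\sigma(x)$, uniformly in $x$.

Since $\tilde\beta_t\ge2\beta_t\ge1.4\beta$, its value at every maximizer of $f$ is at most

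$$
\tfrac12+5\eta(3h\beta+1.1\tilde\beta_t)\le\tfrac12+6h\tilde\beta_t\varepsilon.
$$

At an unevaluated trap, its value is at least

$$
\tfrac12-\Delta+(0.99\tilde\beta_t-3h\beta)\varepsilon\ge\tfrac12+\tilde\beta_t\varepsilon/4.
$$

A trap is thus selected in each of these $T/5$ rounds, a contradiction. Hence $R_T\ge h^{11}T\Delta\ge c\,\Gamma\sqrt T$. ∎

### A.5 Proof of Proposition 1

Give the $n$-th GP-UCB round of the modified procedure the same noise and tie-breaking randomness as round $n$ of a reference GP-UCB run. Use independent noise in the agent's rounds. This is a valid coupling because the noise is i.i.d.

By induction, the designs in the GP-UCB rounds form a prefix of the reference run. Instantaneous regret is nonnegative, so these rounds contribute at most $R_T^{\mathrm{GP\text{-}UCB}}$. Adding the agent's rounds proves the claim. ∎
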